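# Large Bilevel Systems of Monotone Equilibrium Problems Are Solvable in a Near-Optimal Number of Passes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how often the members of a large consistent system of $N$ monotone equilibrium problems in a Hilbert space must be consulted to make every resolvent residual at most $\varepsilon$. The unit of cost is a *test* of one member: a resolvent evaluation or, for Lipschitz-type bifunctions, an extragradient step. If a common solution lies within distance $R\ge\varepsilon$ of the starting point, a randomized algorithm uses $O(N(R/\varepsilon)^{2/3}+N^{2/3}(R/\varepsilon)^2)$ tests in expectation. In infinite dimension this is optimal up to a constant when $N\ge(R/\varepsilon)^4$ and $\varepsilon\le R/6$, while deterministic algorithms need $\Omega(NR/\varepsilon)$ tests. We then add a monotone upper-level problem with bounded subgradients on a bounded set. For $N$ above an explicit polynomial threshold, reaching upper-level gap $\delta$ multiplies the cost only by $O(\log\log(1/\delta))$. For a strongly monotone upper level, the outputs converge strongly to the bilevel solution in that set as the tolerances vanish.

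**Keywords:** bilevel system of equilibrium problems; extragradient method; iterative reweighting; common fixed point; oracle complexity

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $f,g_1,\dots,g_N:C\times C\to\mathbb R$ vanish on the diagonal. Write
$$S_i=\{x\in C: g_i(x,y)\ge0\text{ for all }y\in C\}.$$
The bilevel system of equilibrium problems of Plubtieng and Yuying [1] is:
$$\text{Find }x^*\in\Omega=\bigcap_{i=1}^N S_i\ \text{ such that }\ f(x^*,y)\ge0\ \text{ for every }y\in\Omega. \tag{1}$$
For $N=1$ this is the bilevel equilibrium problem of [2,3]. For $f=0$ it includes convex feasibility, systems of variational inequalities and common fixed point problems; see [4,5].

A basic tool for one equilibrium problem is the extragradient step [6]:
$$\begin{cases} y=\operatorname{argmin}\{\lambda g_i(x,v)+\frac12\|v-x\|^2:v\in C\},\\ z=\operatorname{argmin}\{\lambda g_i(y,v)+\frac12\|v-x\|^2:v\in C\}.\end{cases} \tag{2}$$
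The algorithm in [1] applies a variant of (2) to all $N$ members, averages the results and takes an upper-level step. No rate is given there. Each iteration is a full pass through the system, and the reported running times grow roughly in proportion to $N$. This raises the question of how far the number of passes can be reduced.

The usual Fejér argument for parallel or random steps (see [7,8] for the latter) makes all $N$ residuals at most $\varepsilon$ with $O(N(R/\varepsilon)^2)$ individual steps, where $R$ is the initial distance to $\Omega$. Recent rates for hierarchical variational inequalities [9–11] concern a single lower-level problem. The optimal finite-sum bounds of [12] concern a zero of a sum of monotone operators, which need not be a common zero: consider a skew operator and its negative.

The closest work is on convex minimization. Carmon, Jambulapati, Jin and Sidford [13], with an improvement by Asi et al. [14], minimize the maximum of $N$ Lipschitz convex functions with $\widetilde O(N\varepsilon^{-2/3}+\varepsilon^{-2})$ queries. They also prove that $\Omega(N\varepsilon^{-2/3})$ queries are necessary [13]. Their method accelerates a convex objective. It does not apply to the residuals of monotone problems, which are generally not convex.

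We show that the exponent $2/3$ nevertheless governs large monotone systems, and that it survives a monotone upper level. Cost is measured in *tests*, each being one resolvent evaluation or one step (2) for one member.

- **Systems (Theorem 1).** For $\varepsilon\le R$, an expected $O(N(R/\varepsilon)^{2/3}+N^{2/3}(R/\varepsilon)^2)$ tests suffice, without knowledge of $R$. Unlike the bounds of [13,14], this has no logarithmic factor.
- **Bilevel systems (Theorem 2).** Work on a set of diameter $D$ on which the upper-level subgradients are bounded by $M$. Residuals $\varepsilon$ and upper-level gap $\delta$ cost $O(N(D/\varepsilon)^{2/3}\log\log(16MD/\delta))$ tests in expectation, once $N$ exceeds a polynomial in $D/\varepsilon$ and $MD/\delta$.
- **Lower bounds (Theorem 3).** In infinite dimension, for $\varepsilon\le R/6$ and $N\ge(R/\varepsilon)^{2/3}$, randomized algorithms need $\Omega(N(R/\varepsilon)^{2/3})$ tests and deterministic ones need $\Omega(NR/\varepsilon)$.

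Thus the average member of a large system is consulted $O((R/\varepsilon)^{2/3})$ times. By comparison, a deterministic method needs order $R/\varepsilon$ resolvent evaluations in the worst case to solve one member alone [15].

The idea is as follows. Suppose that $T$ successive points are about $R/\sqrt T$ apart and that each member is noticeably violated at only $O(1)$ of them. For any one member, replace those few points by neighbours. This moves the average by only $O(RT^{-3/2})$, and monotonicity shows that the modified average nearly solves that member.

We produce such points using Clarkson's iterative reweighting [16] and shrinking projections [17]. The bilevel algorithm also uses hybrid steepest descent [18] and a stepsize search in the spirit of Monteiro and Svaiter [19]. The lower bounds adapt the constructions of [13] and of Woodworth and Srebro [20]. To our knowledge, Theorems 1 and 2 are new. We assume monotonicity of the $g_i$, whereas [1] allows pseudomonotonicity, and we count oracle calls rather than arithmetic operations.

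## 2. Preliminaries

The metric projection onto a closed convex set $Q$ is denoted by $P_Q$. A map $G$ is *firmly nonexpansive* if $\|Gx-Gy\|^2\le\langle Gx-Gy,x-y\rangle$ for all $x,y$. In that case $I-G$ is firmly nonexpansive too. A bifunction $g$ is *Lipschitz-type with constant $c$* if
$$g(x,z)-g(x,y)-g(y,z)\le c\,(\|x-y\|^2+\|y-z\|^2)\qquad\text{for all }x,y,z\in C.$$

We assume throughout that $\Omega\ne\emptyset$. Conditions I are needed only for the bilevel results.

**Conditions I**

1. $f(x,\cdot)$ is convex and lower semicontinuous for every $x\in C$.
2. For some $\beta\ge0$, we have $f(x,y)+f(y,x)\le-\beta\|x-y\|^2$ on $C\times C$.
3. A closed convex set $X\subseteq C$ of diameter at most $D$, with $X\cap\Omega\neq\emptyset$, is given.
4. For $x\in X$ we can evaluate a vector $\Phi(x)$ with $\|\Phi(x)\|\le M$ and $f(x,y)\ge\langle\Phi(x),y-x\rangle$ for all $y\in C$.

**Conditions II**

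1. $g_i(x,\cdot)$ is convex and lower semicontinuous for every $x\in C$.
2. $g_i$ is monotone: $g_i(x,y)+g_i(y,x)\le0$ on $C\times C$.
3. $\limsup_{t\downarrow0}g_i(x+t(z-x),y)\le g_i(x,y)$ for all $x,y,z\in C$.

**Lemma 1** ([4,5])**.** *Let Conditions II hold and let $\lambda>0$. For each $x\in H$ there is a unique $J_ix\in C$ such that*
$$\lambda g_i(J_ix,y)+\langle y-J_ix,J_ix-x\rangle\ge0\qquad\text{for all }y\in C.$$
*The resolvent $J_i$ is firmly nonexpansive, and its fixed point set is $S_i$.*

Fix $\lambda$. The *residual* $r_i(x)=\|x-J_ix\|$ is $1$-Lipschitz. We call $x$ **$\varepsilon$-feasible** if $\max_i r_i(x)\le\varepsilon$.

The next lemma is a form of the familiar fact that averages of approximate fixed points are approximate fixed points.

**Lemma 2.** *Let $u=\sum_t\theta_tu_t$ be a convex combination of points whose mutual distances are at most $D$, and let $\rho=\sum_t\theta_tr_i(u_t)$. Then $r_i(u)\le\rho+\sqrt{D\rho}$.*

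**Proof.** Put $G=I-J_i$. Since $\sum_t\theta_t(u-u_t)=0$,
$$\sum_t\theta_t\|Gu-Gu_t\|^2\le\sum_t\theta_t\langle Gu-Gu_t,u-u_t\rangle=\sum_t\theta_t\langle Gu_t,u_t-u\rangle\le D\rho .$$
Now use $\|Gu\|\le\rho+\sum_t\theta_t\|Gu-Gu_t\|$ and the Cauchy–Schwarz inequality. □

A **test** of member $i$ at $x\in C$ returns a vector $d_i(x)$ such that
$$\langle d_i(x),x-u\rangle\ge\|d_i(x)\|^2\quad\text{for all }u\in S_i, \tag{3}$$
$$\|d_i(x)\|\le r_i(x)\le5\|d_i(x)\|. \tag{4}$$
By Lemma 1, $d_i(x)=x-J_ix$ qualifies. One extragradient step also qualifies.

**Lemma 3.** *Let Conditions II hold, let $y,z$ be given by (2), and suppose that*
$$4\lambda\,[g_i(x,z)-g_i(x,y)-g_i(y,z)]\le\|x-y\|^2+\|y-z\|^2. \tag{5}$$
*Then $d=(x-z)/2$ satisfies (3) and (4). In particular, this holds if $g_i$ is Lipschitz-type with constant $c$ and $4\lambda c\le1$.*

**Proof.** For $u\in C$, the optimality conditions in (2) give
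$$\lambda[g_i(x,z)-g_i(x,y)]\ge\langle x-y,z-y\rangle,\qquad \lambda[g_i(y,u)-g_i(y,z)]\ge\langle x-z,u-z\rangle .$$
Adding them and using (5), we obtain
$$\|z-u\|^2\le\|x-u\|^2-\tfrac12\|x-y\|^2-\tfrac12\|y-z\|^2+2\lambda g_i(y,u). \tag{6}$$
If $u\in S_i$, then $g_i(y,u)\le0$. Hence $\|z-u\|\le\|x-u\|$, which is (3).

Now take $u=J_ix$, and write $a=x-u$ and $x-y=d+s$. Monotonicity and Lemma 1 give $\lambda g_i(y,u)\le-\langle a,a-d-s\rangle$. Thus (6) yields
$$\|a-2d\|^2\le\|a\|^2-\|d\|^2-\|s\|^2-2\langle a,a-d-s\rangle .$$
This rearranges to $\|a-s\|^2+\|a-3d\|^2\le4\|d\|^2$. Therefore $\|d\|\le\|a\|\le5\|d\|$. □

From here on, the upper bounds use only firm nonexpansiveness, (3) and (4). They therefore also hold for common fixed points of nonexpansive maps $T_i:H\to H$, with $J_i=(I+T_i)/2$.

## 3. Main Results

Both algorithms keep weights $\omega_i>0$ and probabilities $p_i=\omega_i/\sum_j\omega_j$. Given $\zeta>0$, a **pass** at $x$ tests all $N$ members, records its *mean*
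$$\mu=\sum_ip_i\|d_i(x)\|,$$
and then updates the weights:
$$\omega_i\leftarrow\omega_i\,\bigl(1+\|d_i(x)\|/\zeta\bigr),\qquad i=1,\dots,N.$$
For a positive integer $k$, put $B=(3N)^{1/k}$. The pass is *bad for $i$* if $\|d_i(x)\|>(B-1)\zeta$, and *good for $i$* otherwise.

**Lemma 4.** *Suppose that a sequence of passes starts from weights equal to $1$ and that its means sum to at most $\zeta$. Then, for every $i$, fewer than $k$ passes are bad for $i$, and the sum of $\|d_i\|$ over the good passes is at most $kB\zeta$.*

**Proof.** A pass multiplies $\sum_j\omega_j$ by $1+\mu/\zeta$. Hence at the end $\omega_i\le eN<B^k$. A bad pass multiplies $\omega_i$ by more than $B$, which proves the first claim.

By concavity, $\ln(1+s)\ge s\ln B/(B-1)$ for $0\le s\le B-1$. Apply this with $s=\|d_i\|/\zeta$, sum over the good passes, and use $\ln\omega_i\le k\ln B$. □

### 3.1. The Lower-Level System

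Repeating members if necessary, assume $N\ge1000$. Choose an integer $k$ with $12\le k\le12+\ln N$. Then
$$b_{\max}=\Bigl\lfloor\bigl(N/(8kB^2)\bigr)^{1/5}\Bigr\rfloor\ge1 .$$

**Algorithm 1 (reweighted extragradient algorithm).**

*Initialization.* Choose $x_0\in C$ and $\varepsilon>0$. Set $Q=C$, $z=x_0$ and $j=1$.

**Step 1.** Begin epoch $j$. Reset all weights to $1$ and set
$$b=b_j=\min\{2^{j-1},b_{\max}\},\qquad D_j=\varepsilon b^{3/2}/9,\qquad \zeta=D_j\sqrt{2kb/N}.$$

**Step 2.** Repeat the following until $2kb$ passes have been made in this epoch. With probability $1/(N+1)$, make a pass at $z$. Otherwise draw $i$ according to $p$, compute $d=d_i(z)$, and make the *cut*
$$Q\leftarrow Q\cap\{u:\langle d,z-u\rangle\ge\|d\|^2\},\qquad z\leftarrow P_Qx_0 .$$

**Step 3.** Let $z_1,\dots,z_{2kb}$ be the points of these passes, and let $p^t$ be the probabilities just before pass $t$. Set
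$$\Delta_j=\|z_{2kb}-x_0\|^2-\|z_1-x_0\|^2,\qquad V_j=N\sum_t\sum_ip_i^t\|d_i(z_t)\|^2 .$$
If $\Delta_j+V_j>D_j^2$, the epoch *fails*: increase $j$ by one and go to Step 1.

**Step 4.** Split $z_1,\dots,z_{2kb}$ into $2b$ consecutive blocks of length $k$. Select $b$ blocks of smallest diameter, and return the average $\bar x$ of their $kb$ points.

**Theorem 1.** *Let Conditions II hold and let $R=\operatorname{dist}(x_0,\Omega)$. Algorithm 1 stops almost surely, and its output is always $\varepsilon$-feasible. The expected number of tests is*
$$O\Bigl(kN\bigl(1+(R/\varepsilon)^{2/3}\bigr)+k^{7/5}N^{\frac35+\frac4{5k}}(R/\varepsilon)^2\Bigr), \tag{7}$$
*with an absolute constant. For $\varepsilon\le R$ this gives:*

1. *with $k=12$, the bound $O(N(R/\varepsilon)^{2/3}+N^{2/3}(R/\varepsilon)^2)$, which is $O(N(R/\varepsilon)^{2/3})$ when $N\ge(R/\varepsilon)^4$;*
2. *with $k=12+\lfloor\ln N\rfloor$, the bound $O\bigl((\ln N)^{7/5}[N(R/\varepsilon)^{2/3}+N^{3/5}(R/\varepsilon)^2]\bigr)$.*

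**Proof.** The proof has three steps.

**Step 1: The iterates have bounded quadratic variation.** By (3), the sets $Q$ decrease and contain $\Omega$. Hence $\|z-x_0\|\le R$ at all times. If $z'$ is any iterate later than $z=P_Qx_0$, then $z'\in Q$, so
$$\|z'-z\|^2\le\|z'-x_0\|^2-\|z-x_0\|^2. \tag{8}$$
A cut with vector $d$ moves $z$ by at least $\|d\|$. Consequently
$$\sum_{\text{all cuts}}\|d\|^2\le R^2,\qquad\sum_j\Delta_j\le R^2. \tag{9}$$

**Step 2: The output is $\varepsilon$-feasible.** Consider an epoch that does not fail. By (8), its points $z_t$ have mutual distances at most $D_j$, and the squared diameters of its blocks sum to at most $D_j^2$. Each selected block therefore has diameter at most $D_j/\sqrt b$.

By the Cauchy–Schwarz inequality, the means of the passes sum to at most $\sqrt{2kbV_j/N}\le\zeta$. Hence Lemma 4 applies.

Fix $i$. Fewer than $k$ passes are bad for $i$, so every block contains a good one. In the average $\bar x$, replace each bad point by a good point of the same block, and call the result $u$. Then
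$$\|\bar x-u\|\le\frac{k}{kb}\cdot\frac{D_j}{\sqrt b}=D_jb^{-3/2}.$$
The unchanged points contribute at most $kB\zeta$ to the sum of $\|d_i\|$, and so do the replacements. Since $b\le b_{\max}$, the average of $\|d_i\|$ over the points forming $u$ is at most
$$\frac{2B\zeta}{b}=D_j\sqrt{\frac{8kB^2}{bN}}\le D_jb^{-3}.$$
Lemma 2 and (4) now give
$$r_i(\bar x)\le D_jb^{-3/2}+5D_jb^{-3}+\sqrt5\,D_jb^{-3/2}\le9D_jb^{-3/2}=\varepsilon .$$

**Step 3: The expected cost.** Condition on the history before one repetition of the loop in the algorithm, and put $s=\sum_ip_i\|d_i(z)\|^2$. The expected contribution of this repetition to $\sum_jV_j$ is $Ns/(N+1)$. Its expected contribution to $\sum_{\text{cuts}}\|d\|^2$ is the same. By monotone convergence and (9), $\mathbb E\sum_jV_j\le R^2$.

A failed epoch has $\Delta_j+V_j>\varepsilon^2b_j^3/81$. Therefore
$$\mathbb E\sum_{j\text{ failed}}b_j^3\le162\,(R/\varepsilon)^2. \tag{10}$$
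If $R=0$, no epoch fails. Otherwise put $b_*=\min\{(R/\varepsilon)^{2/3},b_{\max}\}$. The values $b_j<b_*$ are distinct powers of two, so they sum to at most $2b_*$. The remaining values satisfy $b_j\le b_j^3/b_*^2$. Thus (10) gives
$$\mathbb E\sum_{j\text{ failed}}b_j\le164\,(R/\varepsilon)^{2/3}+162\,(R/\varepsilon)^2b_{\max}^{-2}.$$

The expected number of cuts preceding each pass is $N$. Hence epoch $j$, if begun, uses $4kb_jN$ tests in expectation. Since $b_1=1$ and $b_{j+1}\le2b_j$, the expected total is at most
$$4kN\Bigl(1+2\,\mathbb E\sum_{j\text{ failed}}b_j\Bigr).$$
Finally, $b_{\max}^{-2}\le4(8kB^2/N)^{2/5}$. This proves (7) and almost sure termination. □

**Remark 1.** As in [1], the Lipschitz-type constant $c>0$ need not be known. Give each member its own stepsize, initially $\lambda_0$. Whenever (5) fails, halve that stepsize and repeat (2). All stepsizes stay at least $\lambda=\min\{\lambda_0,1/(8c)\}$, and there are at most $N\log_2(\lambda_0/\lambda)$ repetitions in total.

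The resolvent residual is nondecreasing in the stepsize. Hence (3) and the right inequality of (4) hold for this $\lambda$. The proof of Theorem 1 uses only these inequalities and the fact that the answer to a test is determined by the history, so it remains valid.

**Remark 2.** The cuts need not all be stored. Put $H(z)=\{u:\langle x_0-z,u-z\rangle\le0\}$. It suffices to project $x_0$ onto the intersection of $C$, the newest cut, $H(z)$, and the sets $H(z_t)$ of the current epoch. These sets contain $\Omega$, and they give every instance of (8) used above.

### 3.2. The Bilevel System

Assume Conditions I, and define
$$F_y(x)=f(y,x)+\beta\|x-y\|^2,\qquad \operatorname{Gap}(x)=\sup_{y\in\Omega\cap X}F_y(x).$$
For $\beta=0$ this is the usual dual gap of the upper level. Each $F_y$ is convex, and
$$-MD\le F_y(x)\le\langle\Phi(x),x-y\rangle\qquad\text{for }x,y\in X. \tag{11}$$

Upper-level steps destroy the bound (9). However, if the iterates move a great deal, then a weighted sum of the values $F_y$ is negative. We use such a sum to cancel the gap of another run in which the iterates move little.

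Let $0<\varepsilon\le D$ and $0<\delta\le MD$. Take $k=12$, so that $B=(3N)^{1/12}$, and set
$$T=\lceil70(D/\varepsilon)^{2/3}\rceil,\qquad \tau=D\sqrt{8/T},\qquad \Gamma=T+4MD/\delta,$$
$$q=\lceil\log_2(4MD/\delta)\rceil,\qquad \nu=2+\lceil\log_2q\rceil,\qquad a_j=\frac{2^jD}{2MT}\quad(0\le j\le q),$$
$$K=13T\nu,\qquad \zeta=\frac{T\varepsilon^2}{7680\,BD},\qquad n=\bigl\lceil12\Gamma^2+12\Gamma(16KD/\zeta)^4\bigr\rceil .$$

**Procedure $\operatorname{Prox}(m,a)$.** Set $w_1=m$. For $l=1,\dots,n$, draw $i_l$ according to $p$ and compute
$$v_l=a\Phi(w_l)+w_l-m,\qquad w_{l+1}=P_X\Bigl(w_l-d_{i_l}(w_l)-\frac{2T}{n}v_l\Bigr).$$
Make a pass at $z=\frac1n\sum_{l=1}^nw_l$, and return $z$.

**Procedure $\operatorname{Run}(a)$.** Choose $m\in X$. For $t=1,\dots,T$, compute $z_t=\operatorname{Prox}(m,a)$, and compute $u_{t,1},\dots,u_{t,12}$ by twelve calls of $\operatorname{Prox}(m,0)$. Then:

- if $\|u_{t,s}-m\|>\tau$ for some $s$, set $\theta_t=0$ and replace $m$ by one such $u_{t,s}$;
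- otherwise set $\theta_t=\tau/\max\{\tau,\|z_t-m\|\}$ and replace $m$ by $m+\theta_t(z_t-m)$.

The run is *full* if $\theta_t=1$ for more than $T/2$ indices, and *short* otherwise. By construction,
$$\theta_t\|z_t-u_{t,s}\|\le2\tau\qquad\text{for all }t,s. \tag{12}$$

**Algorithm 2 (bilevel reweighted extragradient algorithm).**

**Step 1.** Set all weights to $1$. Perform $\operatorname{Run}(a_0)$ and $\operatorname{Run}(a_q)$. The first is full by Lemma 6 below.

**Step 2.** If $\operatorname{Run}(a_q)$ is full, set $\bar x=\sum_t\theta_tz_t/\sum_t\theta_t$ using that run.

**Step 3.** Otherwise bisect on $j$, keeping a full run at the lower endpoint and a short run at the upper endpoint. This ends with a full run $(\theta_t,z_t)$ at some $a_j$ and a short run $(\theta'_t,z'_t)$ at $a_{j+1}$. Set
$$\bar x=\frac{\sum_t\theta_tz_t+2\sum_t\theta_t'z_t'}{\sum_t\theta_t+2\sum_t\theta_t'} .$$

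**Step 4.** If the means of all passes since the weights were reset sum to at most $\zeta$, return $\bar x$. Otherwise start again at Step 1.

One attempt has at most $\nu$ runs, and hence at most $K$ calls of Prox. The algorithm does not use $\beta$.

**Lemma 5.** *Let $m\in X$, $0\le a\le a_q$ and $z=\operatorname{Prox}(m,a)$. For every outcome of the draws,*
$$aF_y(z)+\langle z-m,z-y\rangle\le\frac{D^2}{2T}\qquad\text{for all }y\in\Omega\cap X. \tag{13}$$
*Conditionally on the history before the call, the mean of the pass at $z$ has expectation at most $\zeta/(2K)$.*

**Proof.** Write $h=2T/n$ and $d^l=d_{i_l}(w_l)$. We have $\|v_l\|\le a_qM+D\le D\Gamma/T$, so $h\|v_l\|\le2D\Gamma/n$. Let $y\in\Omega\cap X$. By (3) and the inequality $\|d+hv\|^2\le\frac32\|d\|^2+3h^2\|v\|^2$,
$$\|w_{l+1}-y\|^2\le\|w_l-y\|^2-\tfrac12\|d^l\|^2-2h\langle v_l,w_l-y\rangle+12D^2\Gamma^2/n^2 .$$
Summing and using $n\ge12\Gamma^2$, we get
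$$\frac12\sum_l\|d^l\|^2+2h\sum_l\langle v_l,w_l-y\rangle\le2D^2. \tag{14}$$
The function $w\mapsto aF_y(w)+\langle w-m,w-y\rangle$ is convex. By (11), its value at $w_l$ is at most $\langle v_l,w_l-y\rangle$. Jensen's inequality and (14) give (13).

Inequality (14) also gives $\frac12\sum_l\|d^l\|^2\le2D^2+4\Gamma D^2\le6\Gamma D^2$. Thus $\frac1n\sum_l\|d^l\|\le\sigma D$, where $\sigma=\sqrt{12\Gamma/n}\le1$. The probabilities $p$ do not change before the pass, so
$$\mathbb E\sum_ip_i\,\frac1n\sum_l\|d_i(w_l)\|=\mathbb E\,\frac1n\sum_l\|d^l\|\le\sigma D .$$
By (4), Lemma 2 and concavity of the square root,
$$\mathbb E\sum_ip_i\|d_i(z)\|\le\mathbb E\sum_ip_ir_i(z)\le5\sigma D+\sqrt{5\sigma}\,D\le8\sqrt\sigma\,D .$$
The choice of $n$ gives $\sqrt\sigma\le\zeta/(16KD)$, which completes the proof. □

**Lemma 6.** *Consider $\operatorname{Run}(a)$ with $0<a\le a_q$, and let $y\in\Omega\cap X$. Then*
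$$a\sum_t\theta_tF_y(z_t)\le\begin{cases}D^2&\text{if the run is full},\\-D^2&\text{if the run is short}.\end{cases}$$
*Moreover, $\operatorname{Run}(a_0)$ is always full.*

**Proof.** Let $z$ satisfy (13), and let $m^+=m+\theta(z-m)$ with $0\le\theta\le1$. Then
$$\begin{aligned}\tfrac12\|m^+-y\|^2-\tfrac12\|m-y\|^2&=\theta\langle z-m,z-y\rangle-\bigl(\theta-\tfrac{\theta^2}2\bigr)\|z-m\|^2\\&\le\frac{D^2}{2T}-\theta aF_y(z)-\frac\theta2\|z-m\|^2 .\end{aligned}$$
If $\theta_t>0$, apply this with $z=z_t$ and $\theta=\theta_t$. When $0<\theta_t<1$, we have $\theta_t\|z_t-m\|^2\ge\tau^2$. If $\theta_t=0$, apply it with $z=u_{t,s}$, $\theta=1$ and $a$ replaced by $0$; here $\|z-m\|>\tau$. Summing over $t$ gives
$$a\sum_t\theta_tF_y(z_t)\le D^2-\frac{\tau^2}{2}\,\#\{t:\theta_t<1\}.$$
In a short run, the subtracted term is at least $\tau^2T/4=2D^2$. This proves both inequalities.

Finally, (11) gives $a_0\sum_t\theta_tF_y(z_t)\ge-a_0TMD=-D^2/2$. So $\operatorname{Run}(a_0)$ cannot be short. □

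**Theorem 2.** *Let Conditions I and II hold, with $0<\varepsilon\le D$ and $0<\delta\le MD$. Algorithm 2 stops almost surely. Its output $\bar x\in X$ is always $\varepsilon$-feasible and satisfies $\operatorname{Gap}(\bar x)\le\delta$. The expected total number of tests and evaluations of $\Phi$ is*
$$O\Bigl(\nu\,(D/\varepsilon)^{2/3}\bigl[N+\Gamma^2+N^{1/3}\,\Gamma\,\nu^4(D/\varepsilon)^8\bigr]\Bigr). \tag{15}$$
*In particular, if $N\ge\Gamma^2+\Gamma^{3/2}\nu^6(D/\varepsilon)^{12}$, this number is*
$$O\bigl(N(D/\varepsilon)^{2/3}\log\log(16MD/\delta)\bigr).$$

**Proof.** Again there are three steps.

**Step 1: The upper-level gap.** Fix $y\in\Omega\cap X$. If $\operatorname{Run}(a_q)$ is full, convexity and Lemma 6 give
$$F_y(\bar x)\le\frac{2D^2}{a_qT}=\frac{4MD}{2^q}\le\delta .$$
Otherwise, since $a_{j+1}=2a_j$, Lemma 6 gives
$$\sum_t\theta_tF_y(z_t)+2\sum_t\theta'_tF_y(z'_t)\le\frac{D^2}{a_j}-\frac{2D^2}{a_{j+1}}=0 .$$
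Hence $F_y(\bar x)\le0$.

**Step 2: The residuals.** In both cases the denominator defining $\bar x$ exceeds $T/2$. So a point with recorded value $\theta$ has coefficient at most $4\theta/T$ in $\bar x$. By the stopping rule, Lemma 4 applies to the final attempt.

Fix $i$. Fewer than $12$ passes are bad for $i$, so in every round at least one of $u_{t,1},\dots,u_{t,12}$ is good. Replace each bad point in $\bar x$ by such a point from its own round, and call the result $u$. By (12),
$$\|\bar x-u\|\le12\cdot\frac4T\cdot2\tau=96\sqrt8\,DT^{-3/2}\le\frac\varepsilon2 .$$
As in Theorem 1, the sum of $\|d_i\|$ over the points forming $u$ is at most $2kB\zeta=24B\zeta$. By (4), their weighted average residual is at most
$$5\cdot\frac4T\cdot24B\zeta=\frac{\varepsilon^2}{16D}.$$
All these points lie in $X$, so Lemma 2 gives $r_i(u)\le\varepsilon/16+\varepsilon/4$. Therefore $r_i(\bar x)\le\varepsilon$.

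**Step 3: The expected cost.** By Lemma 5, the expected sum of the means in one attempt is at most $\zeta/2$. By Markov's inequality, each attempt is accepted with probability at least $1/2$.

An attempt uses at most $K(N+n)$ tests and $Kn$ evaluations of $\Phi$. Since $K=O(\nu(D/\varepsilon)^{2/3})$, $KD/\zeta=O(\nu B(D/\varepsilon)^2)$ and $B^4=(3N)^{1/3}$, we obtain (15). Under the stated condition on $N$, the bracket in (15) is at most $3N$. □

**Corollary 1.** *Let Conditions I and II hold with $\beta>0$, and let $x^*\in X$ solve (1). If $x_j$ is the output of Algorithm 2 for tolerances $\varepsilon_j,\delta_j\to0$, then $x_j$ converges strongly to $x^*$.*

**Proof.** The sequence is bounded and $r_i(x_j)\to0$ for every $i$. By the demiclosedness principle for nonexpansive maps, every weak cluster point lies in $\Omega$. The function $f(x^*,\cdot)$ is weakly lower semicontinuous and nonnegative on $\Omega$, so $\liminf_jf(x^*,x_j)\ge0$. The claim follows from $\beta\|x_j-x^*\|^2\le\delta_j-f(x^*,x_j)$. □

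## 4. Examples

We now give systems showing that the exponent $2/3$ cannot be lowered and that randomization is necessary to attain it. Let $C=H$ be infinite-dimensional and let $x_0=0$. For nonempty closed convex sets $S_i$, put
$$g_i(x,y)=\frac{\operatorname{dist}(y,S_i)^2-\operatorname{dist}(x,S_i)^2}{2\lambda}. \tag{16}$$
These bifunctions satisfy Conditions II, are Lipschitz-type with constant $0$, and have solution sets $S_i$. Moreover,
$$J_i=\tfrac12(I+P_{S_i}),\qquad r_i(x)=\tfrac12\operatorname{dist}(x,S_i).$$
The resolvent and the step (2) are both determined by $P_{S_i}x$. We therefore let an algorithm make arbitrary *queries* $(i,x)\mapsto P_{S_i}x$.

**Theorem 3.** *Let $0<\varepsilon\le R/6$, and consider systems (16) with $\operatorname{dist}(0,\Omega)\le R$.*

1. *Let $T=\lfloor(R/(5\varepsilon))^{2/3}\rfloor$ and $N\ge2T$. Every randomized algorithm making at most $NT/32$ queries returns, on some such system, an $\varepsilon$-feasible point with probability at most $1/3$.*
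2. *Let $T=\lfloor R/(6\varepsilon)\rfloor$ and $N\ge2$. Every deterministic algorithm making at most $\lfloor N/2\rfloor T$ queries fails, on some such system, to return an $\varepsilon$-feasible point.*

**Proof.** Part 1 follows the hidden-chain construction of [13], and part 2 follows that of [20]. For orthonormal $e_1,\dots,e_T$, write
$$\alpha=R/\sqrt T,\qquad [x]_0=\alpha,\qquad [x]_t=\langle x,e_t\rangle\quad(1\le t\le T).$$
In both constructions, the point $\alpha\sum_te_t$ has norm $R$ and lies in every $S_i$.

**Part 1.** Choose $e_1,\dots,e_T$ uniformly among orthonormal frames of a fixed subspace of large dimension $L$. Independently, choose distinct indices $i_1,\dots,i_T$ uniformly. Let $\mathbb B$ be the closed ball of radius $R$ about $0$, and let $\gamma=\alpha/(4T)$. Put
$$S_{i_t}=\{x\in\mathbb B:[x]_{t-1}-[x]_t\le\gamma\},$$
and put $S_i=\mathbb B$ for all other indices.

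First run the algorithm against a modified oracle with stages $t=1,\dots,T$. In stage $t$, it answers truthfully for the indices $i_1,\dots,i_t$ and answers $P_{\mathbb B}x$ for all others. A query with index $i_t$ ends the stage. After stage $T$, all answers are truthful.

At the start of stage $t$, the index $i_t$ is conditionally uniform on at least $N/2$ values. The stage therefore ends within $N/16$ queries with probability at most $1/8$. To finish all stages within $NT/32$ queries, at least $T/2$ stages must end this quickly. By Markov's inequality, this has probability at most $1/4$.

A point $x$ queried or returned during stage $t$ is determined by the algorithm's random bits, the indices, and $e_1,\dots,e_{t-1}$. For $s\ge t$, the conditional expectation of $[P_{\mathbb B}x]_s^2$ is thus at most $R^2/(L-T)$. For large $L$, Chebyshev's inequality and a union bound show that, with probability at least $11/12$,
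$$\bigl|[P_{\mathbb B}x]_s\bigr|\le\gamma/2\qquad\text{for all such }x\text{ and all }s\ge t. \tag{17}$$
On this event, $P_{\mathbb B}x\in S_{i_s}$ for all $s>t$. Hence every modified answer equals the true answer.

With probability at least $2/3$, therefore, the true run returns a point $x$ such that $x'=P_{\mathbb B}x$ satisfies $[x']_T\le\gamma/2$. By telescoping, some $t$ satisfies
$$[x']_{t-1}-[x']_t-\gamma\ge\frac{\alpha-\gamma/2}{T}-\gamma\ge\frac{5\alpha}{8T}.$$
Since $P_{\mathbb B}$ is nonexpansive and fixes $S_{i_t}$,
$$r_{i_t}(x)\ge r_{i_t}(x')\ge\frac{5\alpha}{16\sqrt2\,T}>\frac{R}{5T^{3/2}}\ge\varepsilon .$$
Averaging over the random system gives a fixed system with failure probability at least $2/3$.

**Part 2.** Divide the queries into $T$ consecutive blocks of at most $\lfloor N/2\rfloor$ queries. Let $A_i$ be the set of $t$ such that index $i$ is not queried in block $t$, and put
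$$S_i=\{x:[x]_{t-1}=[x]_t\text{ for all }t\in A_i\}.$$
Choose $e_t$ after block $t$, orthogonal to $e_1,\dots,e_{t-1}$ and to all points queried so far. Choose $e_T$ orthogonal to the output as well.

These choices are consistent with the answers. Indeed, a query $(i,x)$ in block $t$ has $t\notin A_i$. The equations of $S_i$ with index above $t$ involve only $e_t,\dots,e_T$, and they hold throughout $x+\operatorname{span}\{e_1,\dots,e_{t-1}\}$. So $P_{S_i}x$ is the projection onto the set defined by the equations with index below $t$, which are already fixed.

For the output $x$, the numbers $v_t=[x]_{t-1}-[x]_t$ sum to $\alpha$. Hence $\sum_tv_t^2\ge\alpha^2/T$. Each $t$ lies in at least $N/2$ of the sets $A_i$, so some $i$ satisfies $\sum_{t\in A_i}v_t^2\ge\alpha^2/(2T)$.

For $y\in S_i$ and $t\in A_i$, we have $v_t=\langle x-y,e_{t-1}-e_t\rangle$, where $e_0=0$. Thus $\sum_{t\in A_i}v_t^2\le4\|x-y\|^2$, and
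$$r_i(x)\ge\frac{R}{4\sqrt2\,T}>\varepsilon .\qquad\square$$

By truncation and Markov's inequality, part 1 forces an always-correct algorithm to make at least $NT/64$ queries in expectation on some system. Hence Theorem 1 is optimal up to a constant for $N\ge(R/\varepsilon)^4$ and $\varepsilon\le R/6$. Taking $f=0$ and $X=\mathbb B$ shows that Theorem 2, above its threshold for $N$ and for $\varepsilon\le D/12$, is optimal up to its double logarithm.

## 5. Conclusions

In infinite dimension, for $\varepsilon\le R/6$ and $N\ge(R/\varepsilon)^4$, the randomized complexity of making all residuals of a consistent monotone system at most $\varepsilon$ is $\Theta(N(R/\varepsilon)^{2/3})$ tests. No deterministic method attains this order. On a bounded set, with bounded subgradients and polynomially large $N$, a monotone upper level adds at most a doubly logarithmic factor in its accuracy.

The thresholds on $N$ are large, especially in Theorem 2, and we make no claim about practical running times. The optimal cost for intermediate $N$ and the necessity of the double logarithm are not settled here.
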